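# Estimating Additive Ordinary Differential Equations From a Single Oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the regulatory functions of an additive ordinary differential equation can be learned from one periodic solution. We treat two variables that each peak once per period, measured with Gaussian errors at $n$ times over at least two periods, and regulatory functions of Hölder smoothness $\beta\ge2$. The data then lie on a closed curve, where the usual conditions against concurvity fail. We show that the answer depends on the arithmetic of a rotation number $\rho$ attached to the curve. Consider a bounded class of smooth orbits for which $q\rho$ is at least $\kappa q^{-\tau}$ away from the integers for every $q\ge1$. For small $\kappa$ and a large enough class, the minimax rate for pointwise squared error is $n^{-2\beta/(2\beta+\max\{3,1+\tau\})}$. For almost every $\rho$, two regulators can therefore be separated at the rate available for one. The exponent deteriorates exactly when the irrationality exponent of $\rho$ exceeds three. The upper bound does not require knowing the orbit or $\rho$.

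## 1. INTRODUCTION

Additive ordinary differential equations (ODEs) are a standard nonparametric model for regulatory networks. They take the form
$$X_j'(t)=\sum_{k=1}^p f_{jk}\{X_k(t)\},\qquad j=1,\ldots,p,\quad t\in[0,1],$$
where intercepts have been absorbed into the components $f_{jk}$. The data are
$$Y_{ik}=X_k(t_i)+\epsilon_{ik},\qquad t_i=i/n,\quad i=1,\ldots,n. \tag{1}$$

Chen, Shojaie and Witten (2016) proposed GRADE, which fits this model by regressing the observations on integrated basis functions. Their theory concerns a single trajectory. It assumes a quantitative absence of *concurvity*, meaning that no nontrivial additive function of a node's regulators nearly vanishes along the trajectory (their Assumption 4). Their simulations are built from pairs of interacting variables, including harmonic and predator–prey oscillators.

This suggests a question. If a pair of variables oscillates, how well does the oscillation determine the equations that produce it? We study
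$$X_j'(t)=f_{j1}\{X_1(t)\}+f_{j2}\{X_2(t)\},\qquad j=1,2, \tag{2}$$
when each variable peaks once per period.

The natural benchmark is $n^{-2\beta/(2\beta+3)}$. This is the squared-error rate for a derivative of smoothness $\beta$ (Stone, 1980), and hence for a single regulator with a known monotone trajectory. There is reason to expect worse in (2). On the orbits that we consider, the angle between the functions of $X_1$ and the functions of $X_2$ is zero, and separating them involves division by arbitrarily small numbers.

We determine the minimax rate over bounded classes of smooth orbits with Diophantine rotation number. For a fixed irrational rotation number with irrationality exponent $\mu$, the largest exponent of $1/n$ that is attainable for all large $n$, up to factors $n^{o(1)}$, is
$$\frac{2\beta}{2\beta+\max\{3,\mu\}}.$$
Almost every number has $\mu=2$, so the benchmark is attained for almost every rotation number. The reason is that a variable moves slowly near its peaks and troughs, so every smooth function of it is unusually smooth in time there. The geometry of the orbit lets us transport the estimation problem to these turning points.

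Section 2 reviews related work. Section 3 constructs the estimator, and Section 4 states the results. Section 5 gives examples and consequences for GRADE and for network reconstruction. Section 6 discusses limitations. All proofs are in the supplementary material.

## 2. LITERATURE REVIEW

### 2.1 Notation

For $b=r+a$ with $r$ an integer and $0<a\le1$, the norm $\|g\|_b$ is the sum of the uniform norms of $g,\ldots,g^{(r)}$ and the $a$-Hölder constant of $g^{(r)}$. We write $T_m$ for the Chebyshev polynomial of degree $m$, and $h[m]=(2\pi)^{-1}\int_0^{2\pi}h(\theta)e^{-\mathrm im\theta}d\theta$.

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. For $\tau\ge1$ and $0<\kappa\le1$, put
$$\mathcal D(\tau,\kappa)=\{\rho\in(0,1):\langle q\rho\rangle\ge\kappa q^{-\tau}\text{ for all integers }q\ge1\}.$$
A number is *Diophantine* if it lies in one of these sets. The *irrationality exponent* $\mu(\rho)\in[2,\infty]$ of an irrational $\rho$ is the supremum of those $m$ for which $\langle q\rho\rangle<q^{1-m}$ infinitely often.

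### 2.2 Estimation in additive ODEs

Henderson and Michailidis (2014) and Wu et al. (2014) fit additive ODEs to estimated derivatives. Chen et al. (2016) integrate the equation instead, following Dattner and Klaassen (2015). Dai and Li (2022) extend this approach to reproducing kernel Hilbert spaces. Brunel et al. (2014) and Hall and Ma (2014) integrate against test functions, a device that we also use. Schötz and Siebel (2024) prove lower bounds for unstructured vector fields when the trajectories cover a region.

In additive regression, components can be estimated at univariate rates when the design has a density bounded above and below on a cube (Stone, 1985). Buja et al. (1989) describe how concurvity obstructs their recovery. None of these works gives sharp rates for components observed along one closed curve.

### 2.3 Additive functions on a closed curve

**Definition 1.** A $C^\infty$ curve $(X_1,X_2)$ of period $P$ is a *simple cycle* if each coordinate has exactly two critical points on the circle $\mathbb R/P\mathbb Z$, both nondegenerate. Let $\iota_k$ be the smooth involution of this circle that exchanges the two times at which $X_k$ takes a given value. The *rotation number* $\rho$ of the cycle is that of the circle diffeomorphism $\Phi=\iota_2\circ\iota_1$.

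In the plane, $\Phi$ moves a point vertically across the orbit and then horizontally across it. It is known as the chess billiard. It arises in the Dirichlet problem for the wave equation, whose solutions in characteristic coordinates are additive functions.

If $g_1(X_1)+g_2(X_2)$ vanishes on the cycle, then $g_1(X_1)$ is invariant under $\Phi$. For irrational $\rho$ and continuous $g_1$, it is therefore constant (John, 1941). Arnold (1961) studied the small divisors in the corresponding existence problem, and Papi Frosali (1979) studied stability for the wave equation. Recent treatments include Dyatlov et al. (2021) and Colin de Verdière and Li (2023). We use the following standard consequence of the theorem of Herman (1979) and Yoccoz (1984).

**Proposition 1.** *A simple cycle with Diophantine rotation number $\rho$ can be written as*
$$X_1(t)=a_1\{\cos\theta(t)\},\qquad X_2(t)=a_2[\cos\{\theta(t)-\pi\rho\}], \tag{3}$$
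*where $a_1,a_2$ are $C^\infty$ diffeomorphisms of $[-1,1]$ onto the ranges of $X_1,X_2$, and $\theta$ is $C^\infty$ with $\theta'>0$ and $\theta(t+P)=\theta(t)+2\pi$.*

With $x_1=\cos\theta$ and $x_2=\cos(\theta-\pi\rho)$, we have
$$\cos m\theta=T_m(x_1),\qquad \sin m\theta=\frac{T_m(x_2)-T_m(x_1)\cos m\pi\rho}{\sin m\pi\rho}. \tag{4}$$
For a suitable sign, $|T_m(x_1)\pm T_m(x_2)|\le\pi\langle m\rho\rangle$. Since $\inf_m\langle m\rho\rangle=0$, the angle between the two spaces of components is zero.

### 2.4 Small divisors in statistics

The closest statistical work is that of Johnstone and Raimondo (2004) on periodic boxcar deconvolution. There a known operator has eigenvalues of order $\sin(m\pi\rho)/m$, and the small divisors slow the minimax rate over ellipsoids even for badly approximable $\rho$.

Treating (4) in the same way, by dividing and truncating, gives the upper bound $n^{-2\beta/(2\beta+2+2\tau)}$. This never reaches the benchmark. We improve on it for every $\tau$, with an operator that is itself unknown.

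## 3. PROPOSED APPROACH

Fix $\beta\ge2$ and $L$. For $\mathcal R\subset(0,1)$, let $\mathcal X(\mathcal R)$ be the set of curves on $[0,1]$ of the form (3) with $\rho\in\mathcal R$, with $a_1,a_2$ strictly monotone, with $\theta\in C^2$, and with
$$\|a_k\|_\beta\le L,\quad\|X_k\|_{\beta+1}\le L,\quad L^{-1}\le\theta'\le L,\quad|\theta''|\le L,\quad\theta(1)-\theta(0)\ge4\pi.$$
The last condition says that at least two periods are observed.

We construct an estimator for $\mathcal R=\mathcal D(\tau,\kappa)$. We may assume $\tau\ge2$, because $\mathcal D(\tau,\kappa)\subset\mathcal D(2,\kappa)$ otherwise. For convenience, $n$ is even throughout. Let $Y^{\rm o}_k$ and $Y^{\rm e}_k$ be the step functions equal to $Y_{2i-1,k}$ and $Y_{2i,k}$, respectively, on $(t_{2i-2},t_{2i}]$.

**Step 1: a pilot curve.** Put
$$\Delta(Z)=\max_{k=1,2}\ \sup_{0\le t\le1}\Big|\int_0^t(Z_k-Y_k^{\rm o})\Big|.$$
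Enumerate a uniformly dense subset of $\mathcal X(\mathcal R)$, and fix a representation (3) of each member. Let $\tilde X$ be the first member for which $\Delta$ is within $n^{-1/2}$ of its infimum. Write $\tilde a_k,\tilde\theta,\tilde\rho$ for its representation.

**Step 2: a weight function.** Let $K_0\ge\beta$ be a power of two with $H=K_0^2\asymp n^{1/(2\beta+1+\tau)}$. Fix a smooth even function $\eta_0$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\eta(s)=\eta_0(s)-\eta_0(2s)$.

Given $\rho$ and a phase $\theta_0$, define, for each power of two $K$ with $K_0<K\le H$,
$$Q_K=\frac HK\min\Big(\frac K{K_0},\frac HK\Big)^{1/(2\tau)},\qquad N_K=\min\Big\{N\ge0:|\sin(\theta_0+2\pi N\rho)|\le\frac{3\pi}{Q_K}\Big\}.$$
Thus $N_K$ is the number of steps that $\Phi$ takes to carry $\theta_0$ close to a turning point of $X_1$. For $m\ne0$, let
$$c_m=\frac{\eta_0(m/K_0)}{1-e^{2\pi\mathrm im\rho}}+\sum_{K_0<K\le H}\eta(m/K)\sum_{l=0}^{N_K-1}e^{2\pi\mathrm iml\rho}, \tag{5}$$
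and define the real trigonometric polynomial
$$W(\theta)=\frac1{2\pi}\sum_{m\ne0}c_me^{\mathrm im\theta_0}\big\{e^{\mathrm im\theta}-e^{-\mathrm im(\theta-2\pi\rho)}\big\}. \tag{6}$$

**Step 3: integration against the data.** Given $x$, let $\tilde x$ be the nearest point in the range of $\tilde X_1$. Form $W$ with $\rho=\tilde\rho$ and $\theta_0=\arccos\tilde a_1^{-1}(\tilde x)$. Let $\chi(s)=\sin^2(s/4)$ on $[0,4\pi]$ and $\chi(s)=0$ elsewhere. Set
$$w_x(t)=W\{\tilde\theta(t)\}\,\chi\{\tilde\theta(t)-\tilde\theta(0)\}\,\tilde\theta'(t),\qquad\hat f_{j1}(x)=-\int_0^1w_x'(t)\,Y_j^{\rm e}(t)\,dt. \tag{7}$$
To obtain $\hat f_{j2}$, exchange the two variables and replace $(\tilde\theta,\tilde\rho)$ by $(\tilde\theta-\pi\tilde\rho,-\tilde\rho)$.

**Remark 1.** The first term of (5) divides by the small divisors, but only at frequencies up to order $\sqrt H$. At higher frequencies, the second term estimates the difference between a component at $\theta_0$ and the same component near a turning point. The latter is small enough to ignore. Improved approximation near the ends of an interval is classical (Timan, 1963), but we know of no earlier use of it to offset small divisors.

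## 4. THEORETICAL PROPERTIES

**Assumption 1.** The errors in (1) are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption 2.** The components satisfy $\|f_{jk}\|_\beta\le L$ on $\mathbb R$, where $\beta\ge2$.

**Assumption 3.** The curve $X$ solves (2) and belongs to $\mathcal X(\mathcal R)$.

By Proposition 1, Assumption 3 holds, for large enough $L$, for every simple cycle of (2) that has a Diophantine rotation number in $\mathcal R$ and is observed for two periods.

Components are defined only up to constants, so we measure the error in their increments:
$$\operatorname{risk}(\hat f)=\max_{j,k}\ \sup_{x,y\in X_k([0,1])}E\big[\{\hat f_{jk}(x)-\hat f_{jk}(y)\}-\{f_{jk}(x)-f_{jk}(y)\}\big]^2.$$
An upper bound on this risk also bounds the mean integrated squared error of the centered components. Let $r_n(\mathcal R)$ be the minimax risk under Assumptions 1–3.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $\mathcal R=\mathcal D(\tau,\kappa)$. The estimator (7) satisfies*
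$$\operatorname{risk}(\hat f)\le Cn^{-2\beta/(2\beta+\max\{3,1+\tau\})},$$
*where $C$ depends only on $\beta,L,\sigma,\tau,\kappa$.*

The proof uses one equation of (2) at a time. It therefore also applies to a third node regulated by $X_1$ and $X_2$, however the cycle is generated.

The next result gives lower bounds for the closed system (2). They hold even if the orbit is known to be a given ellipse, and only the speed along it is unknown.

**Theorem 2.** *Let $c_0>0$. There are positive constants $L_0,n_0,c$, depending only on $\beta,\sigma,c_0$, with the following property. If $L\ge L_0$, $n\ge n_0$, and $\rho$ is irrational with $|\sin2\pi\rho|\ge c_0$, then for every integer $q\ge1$,*
$$r_n(\{\rho\})\ge c\max\Big[n^{-2\beta/(2\beta+3)},\ \min\Big\{q^{-4\beta},\frac{q^2}{n\langle q\rho\rangle^2}\Big\}\Big].$$

Combining the two bounds gives the main result.

**Theorem 3.** *Let $\beta\ge2$.*

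*(i) If $\tau\ge1$, $\kappa\le1/6$ and $L$ is sufficiently large, then*
$$r_n\{\mathcal D(\tau,\kappa)\}\asymp n^{-2\beta/(2\beta+\max\{3,1+\tau\})}.$$

*(ii) If $\rho\in(0,1)$ is irrational and $L$ is sufficiently large, depending on $\rho$, then*
$$\liminf_{n\to\infty}\frac{-\log r_n(\{\rho\})}{\log n}=\frac{2\beta}{2\beta+\max\{3,\mu(\rho)\}}.$$
*If $\mu(\rho)<3$, then $r_n(\{\rho\})\asymp n^{-2\beta/(2\beta+3)}$.*

The right-hand side in (ii) is zero when $\mu(\rho)=\infty$. In that case the components are identifiable, but no polynomial rate is possible.

For rational $\rho$, the number alone does not settle the matter. On the ellipse $x_1=\cos\theta$, $x_2=\cos(\theta-\pi\rho)$ with $q\rho$ an integer, we have $T_q(x_1)=\pm T_q(x_2)$, and the components are not identifiable. If instead $\Phi$ has only hyperbolic periodic points, the benchmark is attained up to logarithms.

**Theorem 4.** *Let $(X_1,X_2)$ be a simple cycle of period at most one. Suppose that some iterate $\Phi^q$ has fixed points, and that its derivative differs from one at each of them. Let any node $j$ satisfy $X_j'=f_{j1}(X_1)+f_{j2}(X_2)$. Suppose that Assumptions 1 and 2 hold, and that $\|X_k\|_{\beta+1}\le L$ for $k\in\{1,2,j\}$. Then an estimator depending only on $\beta$ and $L$ recovers the increments of $f_{j1}$ and $f_{j2}$, uniformly over the ranges of $X_1$ and $X_2$, with error*
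$$O_P\big\{(\log n)(\log n/n)^{\beta/(2\beta+3)}\big\}.$$
*The implied constant depends on the cycle.*

## 5. EXAMPLES AND CONSEQUENCES

### 5.1 Linear oscillators

Put $\varphi=\pi\rho$ and $\gamma(\theta)=(\cos\theta,\cos(\theta-\varphi))^{\mathrm T}$. The curve $\gamma(\omega t)$ solves $X'=AX$ with
$$A=\frac{\omega}{\sin\varphi}\begin{pmatrix}\cos\varphi&-1\\1&-\cos\varphi\end{pmatrix}. \tag{8}$$
Every $\rho\in(0,1)$ therefore occurs, and for these oscillators $\pi\rho$ is simply the phase lag between the two variables.

The oscillators in Section 5.2 of Chen et al. (2016) have $\rho=1/2$. They are identifiable with the linear basis used there, but not as nonparametric additive systems. More generally, any system $X_1'=f_{12}(X_2)$, $X_2'=f_{21}(X_1)$ conserves an additive quantity and so has exact concurvity. Two of the pairs in their Section 5.1 are of this form.

### 5.2 GRADE with a polynomial basis

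The transport step in (5) makes a difference even for the golden rotation number, which is as far from resonance as a number can be.

**Proposition 2.** *Let $(X_1,X_2)=\gamma(6\pi t)$ be known, with $\rho=(3-\sqrt5)/2$. Let a third node have these two regulators, under Assumptions 1 and 2. Regress $Y_{i3}$, without a penalty, on $1$, $t_i$ and $\int_0^{t_i}X_k^m$ for $k=1,2$ and $1\le m\le M$. For every nonrandom $M$ for which this design has full rank, the maximal risk is at least $cn^{-2\beta/(2\beta+4)}$.*

Theorem 1 gives $n^{-2\beta/(2\beta+3)}$ in the same setting. Proposition 2 concerns polynomial bases only and makes no claim about splines.

### 5.3 Network reconstruction

The condition that identifies the regulatory functions also hides the regulators. The next statement is the classical solvability theorem for the Dirichlet problem (Arnold, 1961; Colin de Verdière and Li, 2023, Proposition 3.2), restated for networks.

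**Proposition 3.** *Let $X_1,\ldots,X_p$ be $C^\infty$ with a common period. Suppose that some pair $(X_k,X_l)$ is a simple cycle of that period with Diophantine rotation number. Fix any $j$, and choose $C^\infty$ functions $f_{jm}$ arbitrarily for $m\notin\{k,l\}$. Then there are $C^\infty$ functions $f_{jk},f_{jl}$ such that $X_j'=\sum_mf_{jm}(X_m)$.*

In particular, the trajectory is reproduced exactly by a network in which only $k$ and $l$ regulate anything.

## 6. DISCUSSION

A single oscillation violates the usual conditions against concurvity. Nevertheless, for almost every rotation number, it determines the components of a planar additive ODE at the univariate rate. The components must belong to a known pair of regulators, and Proposition 3 shows that this knowledge cannot in general be extracted from the same oscillation.

Our estimator is designed to establish the rate. It uses $\beta,L,\tau,\kappa$, and we do not give an efficient algorithm for its first step. We have not treated rational rotation numbers with degenerate periodic points, or variables with several peaks per period. We also prove no lower bound in the setting of Theorem 4. It would be useful to know whether GRADE with a spline basis attains the rate in Theorem 3.

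---

# Supplementary Material

## A. PROOFS

### A.1 Outline

Section A.2 states three lemmas, which are proved in Section B. Sections A.3–A.6 prove the theorems, and Section A.7 proves the propositions. The constants $c$ and $C$ may change from line to line.

We use two classical inequalities. The first is Markov's inequality with interpolation, which gives $\|T_m\|_b\le C_bm^{2b}$ on $[-1,1]$. The second is the Landau–Kolmogorov inequality
$$\|g'\|_\infty\le C_b\|g\|_\infty^{1-1/b}\|g\|_b^{1/b}\qquad\text{on }[0,1],\quad b>1. \tag{9}$$

### A.2 Technical lemmas

The first lemma shows that using the pilot curve costs no more than the measurement error does. Put $D=\max_k\sup_t|\int_0^t(\tilde X_k-X_k)|$.

**Lemma 1.** *Under the assumptions of Theorem 1, $ED^2\le C/n$. Moreover, let $w\in C^1[0,1]$ vanish at both endpoints and depend only on the odd-indexed observations. Conditionally on those observations,*
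$$E\Big[-\int_0^1w'Y_j^{\rm e}-\int_0^1w\{f_{j1}(\tilde X_1)+f_{j2}(\tilde X_2)\}\Big]^2\le C(n^{-1}+D^2)\int_0^1(w')^2.$$

The second lemma quantifies the extra smoothness at turning points. Write $P_Ku(\theta)=\sum_m\eta(m/K)u[m]e^{\mathrm im\theta}$.

**Lemma 2.** *If $u(\theta)=g(\cos\theta)$ and $K\ge2\beta$, then*
$$|P_Ku(\theta)|\le C\|g\|_\beta K^{-\beta}(|\sin\theta|+K^{-1})^\beta.$$

The third lemma contains the arithmetic.

**Lemma 3.** *Let $\tau\ge2$, and let $\rho\in\mathbb R$ satisfy $\langle q\rho\rangle\ge\kappa q^{-\tau}$ for all $q\ge1$. For every $\theta_0$, the function $W$ in (6) satisfies*
$$\int_0^{2\pi}\{W^2+(W')^2\}\le CH^{1+\tau}. \tag{10}$$
*If $u(\theta)=g_1(\cos\theta)$ and $v(\theta)=g_2\{\cos(\theta-\pi\rho)\}$ with $g_2$ continuous, then*
$$\Big|\int_0^{2\pi}W(u+v)-\{u(\theta_0)-u[0]\}\Big|\le C\|g_1\|_\beta H^{-\beta}. \tag{11}$$

### A.3 Proof of Theorem 1

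By symmetry, it suffices to treat $f_{j1}$, and we may assume $\tau\ge2$. Let $u(\theta)=f_{j1}\{\tilde a_1(\cos\theta)\}$ and $v(\theta)=f_{j2}[\tilde a_2\{\cos(\theta-\pi\tilde\rho)\}]$. Note that $\|f_{j1}\circ\tilde a_1\|_\beta\le C$.

Since $\chi(s)+\chi(s+2\pi)=1$ on $[0,2\pi]$, a change of variables gives
$$\int_0^1w_x\{f_{j1}(\tilde X_1)+f_{j2}(\tilde X_2)\}\,dt=\int_0^{2\pi}W(u+v)\,d\theta.$$
The function $w_x$ vanishes at $0$ and $1$. By (10) and the bounds on $\tilde\theta$, we have $\int(w_x')^2\le CH^{1+\tau}$. Also $u(\theta_0)=f_{j1}(\tilde x)$. Lemma 1 and (11) therefore give
$$E\{\hat f_{j1}(x)-f_{j1}(\tilde x)+u[0]\}^2\le C(H^{1+\tau}/n+H^{-2\beta})\le Cn^{-2\beta/(2\beta+1+\tau)}.$$
The random constant $u[0]$ does not depend on $x$, so it cancels in increments.

It remains to replace $\tilde x$ by $x$. If $x$ is in the range of $X_1$, then $|x-\tilde x|\le\|\tilde X_1-X_1\|_\infty$. Apply (9) with $b=\beta+2$ to the primitive of $\tilde X_1-X_1$. This bounds $|x-\tilde x|$ by $CD^{(\beta+1)/(\beta+2)}$. By Jensen's inequality,
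$$E\{f_{j1}(x)-f_{j1}(\tilde x)\}^2\le Cn^{-(\beta+1)/(\beta+2)}\le Cn^{-2\beta/(2\beta+3)}.\qquad\square$$

### A.4 Proof of Theorem 2

Use $\varphi$, $\gamma$ and $A$ from Section 5.1, with $\omega=6\pi$. Note that $|\sin\varphi|\ge c_0/2$. We compare the linear oscillator with additive systems that traverse the same ellipse at a different speed.

*Reduction to two hypotheses.* Suppose that $G_1,G_2:[-1,1]\to\mathbb R^2$ have $\beta$-Hölder norms at most one. Suppose that $\xi$ is smooth and $2\pi$-periodic, with $|\xi|,|\xi'|\le1$, and that
$$G_1(\cos\theta)+G_2\{\cos(\theta-\varphi)\}=\xi(\theta)\gamma'(\theta). \tag{12}$$
Fix an initial phase $\theta_*$. The additive system $X'=AX+G_1(X_1)+G_2(X_2)$ has the solution $\gamma\{\theta(t)\}$, where $\theta'=\omega+\xi(\theta)$ and $\theta(0)=\theta_*$.

Extend the components from $[-1,1]$ to $\mathbb R$, increasing their norms by at most a constant factor. The ODE then bounds $\|X_k\|_{\beta+1}$. For $L\ge L_0$, both this system and the unperturbed one satisfy Assumptions 2 and 3 with $\mathcal R=\{\rho\}$.

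Separation of variables gives
$$\theta(t)-\theta_*-\omega t=\int_{\theta_*}^{\theta(t)}\frac{\xi}{\omega+\xi},\qquad\theta(1)-\theta_*\le7\pi.$$
Put $\Xi(\theta)=\int_{\theta_*}^\theta\xi$. The Kullback–Leibler divergence between the two laws of the data then satisfies
$$\mathrm{KL}\le C\sum_{i=1}^n\Xi\{\theta(t_i)\}^2+Cn\Big(\int_0^{2\pi}\xi^2\Big)^2. \tag{13}$$
If $\mathrm{KL}\le1$ and some coordinate of $G_1$ or $G_2$ has an increment of size $\alpha$, Le Cam's two-point method gives $r_n(\{\rho\})\ge c\alpha^2$ (Tsybakov, 2009, Theorem 2.2). Below, $c_1$ is a sufficiently small constant.

*A local perturbation.* Choose $\theta_0\in\{\varphi-\pi/4,\varphi+\pi/4\}$ with $|\sin\theta_0|\ge2^{-1/2}$. This is possible because the two squared sines sum to one. Let $B$ be smooth and supported in $[-1,1]$, with $B(0)=1$ and $\int B=0$. With $J=n^{1/(2\beta+3)}$, let $b$ be the $2\pi$-periodic extension of $c_1J^{-\beta}B\{J(\theta-\theta_0)\}$. Put
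$$\lambda_1(\theta)=b(\theta)\sin(2\varphi-2\theta),\qquad\lambda_2(\theta)=b(\theta)\sin2\theta,$$
and define $G_1,G_2$ by
$$\begin{aligned}G_1(\cos\theta)&=\lambda_1(\theta)\gamma'(-\theta)+\lambda_1(-\theta)\gamma'(\theta),\\G_2\{\cos(\theta-\varphi)\}&=\lambda_2(\theta)\gamma'(2\varphi-\theta)+\lambda_2(2\varphi-\theta)\gamma'(\theta).\end{aligned}$$
The right-hand sides are symmetric about $0$ and $\varphi$, respectively, so these definitions are consistent. For large $n$, both functions are supported in $[-3/4,3/4]$, and their norms are at most $Cc_1$.

Every sinusoid $S$ of period $2\pi$ satisfies
$$\sin(2\varphi-2\theta)\,S(-\theta)+\sin(2\theta)\,S(2\varphi-\theta)=\sin(2\varphi)\,S(\theta).$$
Applying this to the coordinates of $\gamma'$ proves (12) with
$$\xi(\theta)=b(\theta)\sin2\varphi+\lambda_1(-\theta)+\lambda_2(2\varphi-\theta).$$

Each of these three terms is a bump of width $2/J$ and mean zero, multiplied by a function with bounded derivative. Its integral over a period is therefore $O(c_1J^{-\beta-2})$. Choose $\theta_*$ outside the three bumps. On $[\theta_*,\theta_*+7\pi]$, we have $|\Xi|\le Cc_1J^{-\beta-1}$ on the bumps and $|\Xi|\le Cc_1J^{-\beta-2}$ elsewhere. At most $Cn/J$ of the phases $\theta(t_i)$ fall on the bumps. Hence (13) gives
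$$\mathrm{KL}\le Cc_1^2n(J^{-2\beta-3}+J^{-2\beta-4}+J^{-4\beta-2})\le1.$$
The first coordinate of $G_1$ vanishes at $1$, and has absolute value $c_1J^{-\beta}|\sin\theta_0|$ at $\cos\theta_0$. Thus $r_n(\{\rho\})\ge cn^{-2\beta/(2\beta+3)}$.

*A resonant perturbation.* Let $\delta=|\sin q\varphi|$, so that $2\langle q\rho\rangle\le\delta\le\pi\langle q\rho\rangle$. If $\delta>c_0/8$, the minimum in the theorem is at most $Cn^{-2\beta/(2\beta+1)}$, which the first bound already covers. Otherwise,
$$|\sin(q+2)\varphi|\ge c_0(1-\delta^2)^{1/2}-\delta\ge4\delta.$$
Set
$$\alpha=c_1\min\{q^{-2\beta},\,q/(\delta\sqrt n)\},\qquad\xi(\theta)=2\alpha\delta\cos\{(q+1)\theta\}.$$
The two coordinates of $\xi\gamma'$ are
$$\alpha\delta\big[\sin(q\theta+\psi)-\sin\{(q+2)\theta-\psi\}\big],\qquad\psi=0\text{ and }\psi=\varphi.$$
By (4), equation (12) holds with $G_1,G_2$ linear combinations of $T_q$ and $T_{q+2}$, with coefficients bounded by $2\alpha$. Their norms are at most $C\alpha q^{2\beta}\le Cc_1$.

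The first coordinate of $G_2$ is
$$\alpha\delta\Big\{\frac{T_q}{\sin q\varphi}-\frac{T_{q+2}}{\sin(q+2)\varphi}\Big\}.$$
Its increment between $1$ and $\cos(\pi/q)$ has absolute value at least $2\alpha-\alpha/2$. Both $|\Xi|$ and $\int_0^{2\pi}\xi^2$ are at most $C\alpha\delta/q$. So (13) gives $\mathrm{KL}\le Cn\alpha^2\delta^2/q^2\le1$, and hence $r_n(\{\rho\})\ge c\alpha^2$. $\square$

### A.5 Proof of Theorem 3

(i) The upper bound is Theorem 1. For the lower bound, let $q\ge5$ be a Fibonacci number with $q\asymp n^{1/(4\beta+2+2\tau)}$. It is a convergent denominator of the continued fraction $[0;2,1,1,\ldots]$. Replace the partial quotient that follows this convergent by $\lceil q^{\tau-1}\rceil$, and call the resulting number $\rho$. Then $3/8<\rho<2/5$, so $|\sin2\pi\rho|>1/2$.

The convergent denominators $q_l$ of $\rho$ satisfy $q_{l+1}\le3q_l^\tau$. For $q_l\le m<q_{l+1}$, the best approximation property gives
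$$\langle m\rho\rangle\ge\langle q_l\rho\rangle\ge1/(2q_{l+1})\ge m^{-\tau}/6.$$
Thus $\rho\in\mathcal D(\tau,\kappa)$. The denominator following $q$ is at least $q^\tau$, so $\langle q\rho\rangle\le q^{-\tau}$. Both terms of the minimum in Theorem 2 are then at least $cn^{-2\beta/(2\beta+1+\tau)}$. Together with the first bound in Theorem 2, this proves (i).

(ii) If $1+\tau>\mu(\rho)$, then $\rho\in\mathcal D(\tau,\kappa)$ for some $\kappa$, and Theorem 1 applies. This shows that the limit inferior is at least the stated value. Combined with the first bound in Theorem 2, it settles the case $\mu(\rho)\le3$, including the final assertion.

If $3<m<\mu(\rho)$, there are infinitely many $q$ with $\langle q\rho\rangle<q^{1-m}$. For each, choose $n\asymp q^{4\beta+2m}$. Theorem 2 gives $r_n(\{\rho\})\ge cn^{-2\beta/(2\beta+m)}$ along this sequence. Now let $m$ increase to $\mu(\rho)$. $\square$

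### A.6 Proof of Theorem 4

A local polynomial estimator of $X_k$ has uniform error $O_P\{(\log n/n)^{(\beta+1)/(2\beta+3)}\}$ (Tsybakov, 2009, Theorem 1.8). Among functions with $(\beta+1)$-Hölder norm at most $L$, let $\hat X_k$ minimize the uniform distance to this estimator, to within $1/n$. Then $\hat X_k$ has the same rate. By (9), its derivative has uniform error $O_P(e_n)$, where $e_n=(\log n/n)^{\beta/(2\beta+3)}$.

Among functions satisfying Assumption 2, choose $\hat f_{j1},\hat f_{j2}$ to minimize $\|\hat X_j'-\sum_k\hat f_{jk}(\hat X_k)\|_\infty$, again to within $1/n$. On the time circle, put
$$u=(\hat f_{j1}-f_{j1})(X_1),\qquad v=(\hat f_{j2}-f_{j2})(X_2),\qquad h=u+v.$$
The true components are candidates in the minimization, and all candidates are Lipschitz. It follows that $\|h\|_\infty=O_P(e_n)$.

Since $u\circ\iota_1=u$ and $v\circ\iota_2=v$,
$$u\circ\Phi-u=(h\circ\iota_2-h)\circ\iota_1.$$
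Hence $\|u\circ\Phi^{qN}-u\|_\infty\le2qN\|h\|_\infty$ for every $N$.

The fixed points of $\Phi^q$ are hyperbolic, so they are finite in number and alternately attracting and repelling. Consider the closed arc between two consecutive ones. For some $N=O(\log n)$, every point of the arc is within $1/n$ of a point that $\Phi^{qN}$ carries to within $1/n$ of the attracting end. Since $u$ has a bounded Lipschitz constant, its oscillation on the arc is at most $C(\|h\|_\infty\log n+1/n)$. Summing over the arcs bounds the oscillation of $u$, and hence that of $v=h-u$. $\square$

### A.7 Proofs of the propositions

*Proposition 1.* The Herman–Yoccoz theorem states that a $C^\infty$ circle diffeomorphism with Diophantine rotation number is $C^\infty$ conjugate to a rotation. Choose an orientation-preserving coordinate $\theta$ in which $\Phi(\theta)=\theta+2\pi\rho$.

Because $\iota_1\circ\Phi=\Phi^{-1}\circ\iota_1$, the function $\iota_1(\theta)+\theta$ is invariant under an irrational rotation, and so is constant. After a shift of the origin, $\iota_1(\theta)=-\theta$ and $\iota_2(\theta)=2\pi\rho-\theta$.

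Thus $X_1$ is a smooth even function of $\theta$. Its cosine coefficients decay faster than any power, so Markov's inequality gives $X_1=a_1(\cos\theta)$ with $a_1$ smooth. The only critical points of $X_1$ are $0$ and $\pi$, and they are nondegenerate. Therefore $a_1'$ has no zero on $[-1,1]$. The same argument applies to $X_2$. $\square$

*Proposition 2.* Choose a Fibonacci number $q\in[M/2,M]$, so that $\langle q\rho\rangle\le1/q$. For a suitable sign, $T_q(X_1)\pm T_q(X_2)$ is a sinusoid of angular frequency $6\pi q$ and amplitude at most $\pi/q$. Its primitive $z(t)$, with $z(0)=0$, is therefore $O(q^{-2})$.

The estimator of $f_{31}(1)-f_{31}\{\cos(\pi/q)\}$ has the form $\sum_i\ell_iY_{i3}$. It is unbiased when both components are polynomials of degree at most $M$. Hence $\sum_i\ell_iz(t_i)=2$, and the Cauchy–Schwarz inequality shows that its variance is at least $cM^4/n$.

Next, some $f_{31}$ satisfying Assumption 2 alternates between $\pm cM^{-\beta}$ at $M+2$ points of $[-1,1]$. Its uniform distance from every polynomial of degree at most $M$, including $E\hat f_{31}$, is at least $cM^{-\beta}$. Some increment therefore has bias at least $cM^{-\beta}$. Finally, $\max(M^4/n,M^{-2\beta})\ge n^{-2\beta/(2\beta+4)}$. $\square$

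*Proposition 3.* Write $(X_k,X_l)$ in the form (3), and expand $X_j'-\sum_{m\notin\{k,l\}}f_{jm}(X_m)$ in a Fourier series in $\theta$. Substitute (4) in each term. The Fourier coefficients decay faster than any power, while the reciprocals of the divisors and the norms of the Chebyshev polynomials grow polynomially. The two resulting Chebyshev series therefore converge in $C^\infty[-1,1]$. Composing them with $a_1^{-1}$ and $a_2^{-1}$ gives $f_{jk}$ and $f_{jl}$. $\square$

## B. PROOFS OF TECHNICAL LEMMAS

### B.1 Proof of Lemma 1

Up to a discretization error of order $1/n$, $\Delta(X)$ is the largest absolute partial sum of the variables $2\epsilon_{2i-1,k}/n$. Doob's inequality gives $E\Delta(X)^2\le C/n$. The first claim follows from
$$D\le\Delta(\tilde X)+\Delta(X)\le2\Delta(X)+n^{-1/2}.$$

For the second claim, write $\|w'\|_{L^2}^2=\int_0^1(w')^2$. Integration by parts gives
$$-\int_0^1w'X_j=\int_0^1w\{f_{j1}(X_1)+f_{j2}(X_2)\}.$$
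Replacing $X_j$ by $Y_j^{\rm e}$ on the left introduces a conditional bias of at most $C\|w'\|_{L^2}/n$. The conditional variance is
$$\sigma^2\sum_i\Big(\int_{t_{2i-2}}^{t_{2i}}w'\Big)^2\le2\sigma^2\|w'\|_{L^2}^2/n.$$

To replace $X_k$ by $\tilde X_k$ on the right, write
$$f_{jk}(\tilde X_k)-f_{jk}(X_k)=g\cdot(\tilde X_k-X_k),\qquad g=\int_0^1f_{jk}'\{X_k+s(\tilde X_k-X_k)\}\,ds.$$
Since $\beta\ge2$, the function $g$ is bounded and Lipschitz in $t$, with nonrandom constants. A second integration by parts gives
$$\Big|\int_0^1wg\,(\tilde X_k-X_k)\Big|\le D\int_0^1|(wg)'|\le CD\|w'\|_{L^2}.\qquad\square$$

### B.2 Proof of Lemma 2

Let $\check\eta$ be the inverse Fourier transform of $\eta$. It decays faster than any power, and
$$P_Ku(\theta)=\int_{\mathbb R}K\check\eta(Ks)\,u(\theta-s)\,ds.$$
Fix $\theta$, and let $g_0$ be the Taylor polynomial of $g$ at $\cos\theta$ whose degree is the largest integer less than $\beta$. Then $g_0\circ\cos$ has only frequencies below $K/2$, so $P_K$ annihilates it. Moreover,
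$$|(g-g_0)\{\cos(\theta-s)\}|\le C\|g\|_\beta|\cos(\theta-s)-\cos\theta|^\beta\le C\|g\|_\beta(|s||\sin\theta|+s^2)^\beta.$$
Integrating this bound against $K|\check\eta(Ks)|$ proves the lemma. $\square$

### B.3 Proof of Lemma 3

Throughout, $K$ ranges over powers of two. For $K_0<K\le H$, put $y=K/K_0$ and $z=H/K$. Then $y,z\ge1$, $yz=K_0$, and $Q_K=z\min(y,z)^{1/(2\tau)}$.

*Hitting times.* Let $M=\lceil Q_K^\tau/\kappa\rceil$. Dirichlet's theorem gives coprime integers $r$ and $1\le q\le M$ with $|q\rho-r|<1/M$. The Diophantine condition forces $q>Q_K$. Hence
$$Q_K<q\le CQ_K^\tau,\qquad|\rho-r/q|<q^{-2}. \tag{14}$$
Modulo one, any $q$ consecutive multiples of $\rho$ therefore lie within $1/q$ of the $q$ distinct points of some translate of $q^{-1}\mathbb Z/\mathbb Z$. This has two consequences.

First, one of the points $\theta_0+2\pi l\rho$ with $0\le l<q$ is within $3\pi/q$ of zero modulo $2\pi$. So $N_K$ exists and $N_K<q$.

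Second, an arc of length $1/q$ contains at most four of any $q$ consecutive multiples of $\rho$. For any block $\mathcal B$ of $q$ consecutive integers, this gives the familiar estimate
$$\sum_{m\in\mathcal B}\Big|\sum_{l=0}^{N_K-1}e^{2\pi\mathrm iml\rho}\Big|^2\le\sum_{m\in\mathcal B}\min\Big\{q,\frac1{2\langle m\rho\rangle}\Big\}^2\le Cq^2. \tag{15}$$

*Proof of (10).* By Parseval's identity, it suffices to bound $\sum_mm^2|c_m|^2$. For each $m$, at most two of the terms in (5) are nonzero, so we may bound their contributions separately.

The points $m\rho$ with $0\le m\le2K_0$ are separated modulo one by at least $\kappa(2K_0)^{-\tau}$. Since $|1-e^{2\pi\mathrm im\rho}|\ge4\langle m\rho\rangle$, the first term of (5) contributes at most
$$CK_0^2\sum_{m=1}^{2K_0}\langle m\rho\rangle^{-2}\le CK_0^{2+2\tau}=CH^{1+\tau}.$$

The term indexed by $K$ is supported on $|m|\le2K$, which is covered by at most $4K/q+2$ blocks. By (14) and (15), it contributes at most
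$$C(K^3q+K^2q^2)\le C(K^3Q_K^\tau+K^2Q_K^{2\tau}).$$
Using $\tau\ge2$ and $z\le H$,
$$K^3Q_K^\tau\le H^3z^{\tau-2}z^{-1/2}\le H^{1+\tau}z^{-1/2},$$
$$K^2Q_K^{2\tau}\le K^2z^{2\tau}y=H^{1+\tau}y^{3-2\tau}\le H^{1+\tau}y^{-1}.$$
Both $y$ and $z$ run through distinct powers of two, so summing over $K$ proves (10).

*Proof of (11).* The symmetries of $u$ and $v$ give $u[-m]=u[m]$ and $v[-m]=e^{2\pi\mathrm im\rho}v[m]$. It follows from (6) that $\int Wv=0$ and
$$\int_0^{2\pi}Wu=\sum_{m\ne0}c_m(1-e^{2\pi\mathrm im\rho})u[m]e^{\mathrm im\theta_0}.$$
The factor $1-e^{2\pi\mathrm im\rho}$ cancels the denominator in (5) and makes each geometric sum telescope. Also, $\eta_0(m/K_0)+\sum_{K>K_0}\eta(m/K)=1$, and $\sum_{K>K_0}P_Ku$ converges uniformly by Lemma 2. Therefore
$$u(\theta_0)-u[0]-\int_0^{2\pi}W(u+v)=\sum_{K_0<K\le H}P_Ku(\theta_0+2\pi N_K\rho)+\sum_{K>H}P_Ku(\theta_0).$$

By Lemma 2, the second sum is at most $C\|g_1\|_\beta H^{-\beta}$ in absolute value. By Lemma 2 and the definition of $N_K$, each term of the first sum is at most
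$$C\|g_1\|_\beta\{(KQ_K)^{-\beta}+K^{-2\beta}\}=C\|g_1\|_\beta H^{-\beta}\{\min(y,z)^{-\beta/(2\tau)}+y^{-2\beta}\}.$$
The last expression in braces has a bounded sum over $K$. This proves (11). $\square$
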